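# A Short Proof of Risk Convergence for Neural Networks with Linear Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does SGD, at any learning rate, reach arbitrarily small cross-entropy loss when a Leaky ReLU network is trained on linearly separable data? Sarussi, Brutzkus and Globerson (2021) proved that it does so within $O(n^4/\varepsilon^2)$ updates, by a perceptron argument that counts epochs containing a high-loss example. We give a shorter proof, which consists of one telescoping sum. The errors caused by a large learning rate and by sampling without replacement have the same form, and moving a reference point further along the teacher direction cancels both. The proof needs no additional assumptions, and it improves the dependence on $\varepsilon$ to $\tilde O(1/\varepsilon)$. We also prove in a few lines their theorem that clustered neurons give an approximately linear decision boundary.

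## 1 Introduction

A two-layer Leaky ReLU network trained on linearly separable data is one of the few non-convex learning problems in which SGD is known to succeed for every width, initialization and learning rate. For the cross-entropy loss this is the main theorem of Sarussi et al. (2021). It concerns SGD that visits each of the $n$ training points once per epoch, in an arbitrary order. A proof has to overcome two obstacles:

- **The Learning Rate Obstacle:** The learning rate is fixed and may be large, so an update can overshoot.
- **The Sampling Obstacle:** The training loss evaluates all examples at the same weights, whereas an epoch evaluates each example at different weights. The order is arbitrary, so taking expectations does not close this gap.

We treat them as follows.

**The Learning Rate Obstacle:** We follow the squared distance from the weights to a multiple of the teacher. Let $a_t$ be the absolute slope of the loss at update $t$. Overshooting costs at most a constant times $a_t$. Enlarging the multiple of the teacher gains any desired constant times $a_t$, so the cost cancels. This device is due to Wu et al. (2024).

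**The Sampling Obstacle:** Our observation is that the same device removes the second obstacle. The movement of the weights within an epoch is also bounded by a constant times the sum of the $a_t$. One further enlargement therefore cancels it, in every epoch, and there is no need to search for an epoch in which the weights barely move.

The result is a bound on the average training loss along the whole trajectory, from which the theorem follows (Section 4). In Section 5 we also simplify the clustering theorem of Sarussi et al. All proofs are self-contained.

## 2 Related Work

Brutzkus et al. (2018) analyzed this network under the hinge loss by adapting the perceptron proof. The stacked teacher matrix, and the properties of the gradient in Eq. (4) below, come from their work. Sarussi et al. (2021) extended the argument to cross-entropy, and theirs is the only proof we know of the theorem in its full generality. We keep their Lipschitz estimate for the movement within an epoch and replace the rest. Frei et al. (2021) use a related perceptron argument to bound the classification error of online SGD with a bounded learning rate.

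The distance to a reference point is a classical potential for linear inequalities (Agmon, 1954). Ji & Telgarsky (2020) combined it with homogeneity of the network and convexity of the scalar loss, and Frei & Gu (2021) placed such arguments in a general framework. The closest technique to ours is that of Wu et al. (2024), who shift the reference point along the separator to allow any learning rate. Our Eq. (5) is their inequality, written for the present network.

Large learning rates for two-layer networks were subsequently studied for full-batch gradient descent (Cai et al., 2024; Zhang et al., 2025), and for independently sampled minibatches with smooth activations (Emmanouilidis et al., 2026a;b). These settings do not present the sampling obstacle. Emmanouilidis et al. (2026b) list sampling without replacement as a direction for future work.

For sampling without replacement, the standard analysis of incremental subgradient methods (Nedić & Bertsekas, 2001) also combines a distance potential with a bound on movement within an epoch. It assumes convex components, and at a fixed learning rate it leaves an additive error proportional to that rate. Nacson et al. (2019) obtain convergence to zero loss for linear classifiers with a sufficiently small fixed learning rate. What we add to these works is the cancellation of the within-epoch error by the shift of Wu et al.

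## 3 Preliminaries

**Notations:** We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\|\cdot\|$ for the Euclidean or Frobenius norm.

**Data:** The training set consists of points $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $1\le i\le n$. They satisfy $\|x_i\|\le R_x$ and $y_i\,w^*\cdot x_i\ge1$ for a teacher $w^*\in\mathbb R^d$. How they were sampled plays no role.

**Network Architecture:** The trained matrix $W\in\mathbb R^{2k\times d}$ has rows $w^{(1)},\dots,w^{(k)},u^{(1)},\dots,u^{(k)}$. The fixed output layer $\mathbf v=(v_1,\dots,v_{2k})$ has $k$ entries equal to $v>0$ followed by $k$ entries equal to $-v$. With $\sigma(z)=\max\{z,\alpha z\}$ and $0<\alpha<1$, the network is

$$
N_W(x)=\mathbf v\cdot\sigma(Wx)=v\sum_{j=1}^k\Big(\sigma(w^{(j)}\cdot x)-\sigma(u^{(j)}\cdot x)\Big). \tag{1}
$$

First-layer biases are covered by appending a constant coordinate to $x$.

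**Training Loss:** Let $q_i(W)=y_iN_W(x_i)$ and $\ell(z)=\log(1+e^{-z})$. The training loss is $L(W)=\frac1n\sum_i\ell(q_i(W))$.

**Optimization Algorithm:** An epoch is a block of times $I=\{mn,\dots,mn+n-1\}$, $m\ge0$. During each epoch the index $i_t$ runs through $1,\dots,n$ in an arbitrary order. SGD starts from any $W_0$ whose rows have norm at most $R_0$, and uses any learning rate $\eta>0$:

$$
W_{t+1}=W_t+\eta a_tg_t,\qquad z_t=q_{i_t}(W_t),\qquad a_t=-\ell'(z_t)\in[0,1],\qquad g_t=\nabla q_{i_t}(W_t).
$$

In computing $g_t$, any value $\sigma'(0)\in[\alpha,1]$ may be used.

## 4 Risk Convergence

In this section we bound the average loss of the iterates and deduce the convergence theorem. The parameters enter through the constants

$$
B=\sqrt{2k}\,R_0,\qquad G=\sqrt{2k}\,vR_x,\qquad D=\frac{\|w^*\|}{\sqrt{2k}\,v\alpha},\qquad \kappa=\eta G^2 .
$$

**Theorem 4.1.** *For every $s\ge0$ and every positive multiple $T$ of $n$,*

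$$
\frac1T\sum_{t=0}^{T-1}L(W_t)\le \ell(s)+\frac{(B+D\lambda)^2}{2\eta T},\qquad\text{where }\lambda=s+\big(n+\tfrac12\big)\kappa. \tag{2}
$$

*Consequently, for every $\varepsilon>0$, some $t\le Cn^2/\varepsilon^2$ satisfies $L(W_t)<\varepsilon$. Here $C$ is bounded by a polynomial in $R_x,R_0,k,\alpha^{-1},\eta^{\pm1},v^{\pm1}$ and $\|w^*\|$.*

The second assertion is Theorem 4.1 of Sarussi et al. (2021), with $n^2$ in place of $n^4$. For $\varepsilon\le1$, Eq. (2) in fact gives $O\big((n^2+\log^2(1/\varepsilon))/\varepsilon\big)$ updates.

The complete proof is Section A of the supplementary, and its outline is as follows. Let $\Phi_t$ be the squared distance from $W_t$ to $\lambda$ times a stacked copy of the teacher, divided by $2\eta$. Expanding the square shows that update $t$ lowers $\Phi_t$ by at least $a_t(\lambda-z_t-\kappa/2)$. A Lipschitz estimate bounds $\sum_tL(W_t)$ by $\sum_t(\ell(z_t)+n\kappa a_t)$. By the tangent inequality for $\ell$ and the choice of $\lambda$, each term of the last sum is at most $\ell(s)+\Phi_t-\Phi_{t+1}$, and this telescopes.

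For comparison, the original proof maintains two recursions, one for the norm of the weights and one for their correlation with the teacher. It introduces an auxiliary loss threshold and converts it into a threshold on $|\ell'|$. It then joins the recursions by Cauchy–Schwarz and solves a quadratic inequality to find an epoch with small online losses. Finally, it transfers those losses to a single iterate and tunes the threshold.

Of these steps, only the Lipschitz estimate used in the transfer remains. The identities special to cross-entropy also disappear: the proof of Eq. (2) applies to any convex, nonincreasing, 1-Lipschitz loss, including the hinge loss.

The supplementary of Sarussi et al. also records an explicit bound before simplifying it to $Cn^4/\varepsilon^2$. In our notation, with $K=n+n(1+n\kappa)/\varepsilon$, it is

$$
M(n,\varepsilon)=n+P+\sqrt{PQ}+Q,\qquad P=\frac{D^2(\kappa+2)K^2}{\eta},\qquad Q=\frac{2BDK}{\eta}. \tag{3}
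$$

The next result is not needed for Theorem 4.1. It shows that the same two estimates lose nothing even against this expression.

**Proposition 4.2.** *Let $\varepsilon>0$ and $H=n+(1+n\kappa)/\varepsilon$. Then $L(W_t)<\varepsilon$ for some*

$$
t\le \frac H\eta\Big(D^2(\kappa+2\log H)+2BD\Big).
$$

Since $1\le H\le K$ and $\log H\le H$, this bound is at most $P+Q<M(n,\varepsilon)$ for all values of the parameters. For $\varepsilon\le1/2$ it is $O\big(\frac n\varepsilon\log\frac n\varepsilon\big)$. The proof is in Section B.

## 5 Weight Clustering and Linear Separation

Sarussi et al. (2021, Theorem 5.1) also show that a network with clustered neurons classifies almost like a linear function. Let $\bar w$ and $\bar u$ be the means of the $w^{(j)}$ and of the $u^{(j)}$. Suppose that $\|w^{(j)}-\bar w\|\le r$ and $\|u^{(j)}-\bar u\|\le r$ for all $j$.

**Theorem 5.1.** *Let $\sigma$ in Eq. (1) be any strictly increasing function. Whenever $|(\bar w-\bar u)\cdot x|\ge2r\|x\|$, the numbers $N_W(x)$ and $(\bar w-\bar u)\cdot x$ have the same sign.*

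The original proof treats Leaky ReLU and divides the input space according to activation patterns. We instead pair $w^{(j)}$ with $u^{(j)}$ and observe that no pair contributes with the wrong sign. The proof is in Section C.

## 6 Conclusions

With a linear teacher, SGD on a Leaky ReLU network obeys the familiar average-loss bound of convex optimization. A large learning rate and an arbitrary order of examples affect only how far out the reference point must be placed. This gives a short proof of risk convergence, together with a better rate.

Like the original theorem, our results do not bound the loss of the last iterate. We also do not address the gradient flow results of Sarussi et al. on when clustering occurs.

---

# Supplementary Material

## A Proof of Theorem 4.1

Let $U$ be the matrix whose $j$-th row is $\operatorname{sign}(v_j)\,w^*/(2kv\alpha)$, so that $\|U\|=D$. If $(x,y)$ is the example used at time $t$, then the $j$-th row of $g_t$ is $y\,v_j\,\sigma'((W_tx)_j)\,x$. From $\sigma'(z)z=\sigma(z)$, $\alpha\le\sigma'\le1$ and $y\,w^*\cdot x\ge1$ we obtain

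$$
\langle g_t,W_t\rangle=z_t,\qquad \langle g_t,U\rangle\ge1,\qquad \|g_t\|\le G. \tag{4}
$$

**One update.** For $\lambda\ge0$ put $\Phi_t=\|W_t-\lambda U\|^2/(2\eta)$, and note that $\Phi_0\le(B+D\lambda)^2/(2\eta)$. Expanding the square, and using Eq. (4) and $a_t^2\le a_t$, gives

$$
\Phi_t-\Phi_{t+1}=a_t\langle g_t,\lambda U-W_t\rangle-\tfrac\eta2a_t^2\|g_t\|^2\ \ge\ a_t\big(\lambda-z_t-\tfrac\kappa2\big). \tag{5}
$$

**One epoch.** Each $\ell\circ q_i$ is $G$-Lipschitz, because $\ell$ and $\sigma$ are 1-Lipschitz and $\|\mathbf v\|\,\|x_i\|\le G$. For times $\tau,t$ in the same epoch $I$ we have $\|W_\tau-W_t\|\le\eta G\sum_{p\in I}a_p$. Hence $\ell(q_{i_t}(W_\tau))\le\ell(z_t)+\kappa\sum_{p\in I}a_p$. Summing over $t\in I$ counts each example once, so

$$
nL(W_\tau)\le\sum_{t\in I}\big(\ell(z_t)+n\kappa a_t\big)\qquad\text{for all }\tau\in I. \tag{6}
$$

**Telescoping.** Take $\lambda=s+(n+\frac12)\kappa$. Average Eq. (6) over $\tau\in I$ and add up the first $T/n$ epochs. Then apply the tangent inequality $\ell(z_t)\le\ell(s)+a_t(s-z_t)$, followed by Eq. (5):

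$$
\sum_{t<T}L(W_t)\ \le\ \sum_{t<T}\big(\ell(z_t)+n\kappa a_t\big)\ \le\ T\ell(s)+\sum_{t<T}a_t\,(s+n\kappa-z_t)\ \le\ T\ell(s)+\Phi_0-\Phi_T .
$$

Since $\Phi_T\ge0$, this proves Eq. (2).

**The number of updates.** Take $s=\log(1+2/\varepsilon)$, so that $\ell(s)\le e^{-s}<\varepsilon/2$. The right side of Eq. (2) is below $\varepsilon$ once $T\ge(B+D\lambda)^2/(\eta\varepsilon)$. Thus $L(W_t)<\varepsilon$ for some

$$
t\le n+\frac{(B+D\lambda)^2}{\eta\varepsilon}.
$$

To put this in the stated form, let $E=1+GB$. If $\varepsilon\ge E$, then $t=0$ works, because $L(W_0)\le\log2+GB<E$. Otherwise use $1\le E/\varepsilon$, $s^2\le2/\varepsilon$ and $B+D\lambda\le n(B+2D\kappa)+Ds$ to get

$$
t\le\frac{Cn^2}{\varepsilon^2},\qquad C=E^2+\frac{2E(B+2D\kappa)^2+4D^2}{\eta}.\qquad\blacksquare
$$

## B Proof of Proposition 4.2

Consider an epoch $I$ that starts with loss at least $\varepsilon$, and let $A=\sum_{t\in I}a_t$. We first show that $A\ge n/H$. This is clear if $A\ge1$. Otherwise, since $a_t=1/(1+e^{z_t})$,

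$$
\ell(z_t)\le e^{-z_t}=\frac{a_t}{1-a_t}\le\frac{a_t}{1-A}.
$$

Eq. (6) then gives $n\varepsilon\le(1+n\kappa)A/(1-A)$, which rearranges to $A\ge n/H$.

Next, multiply the inequality $1+z_t-\log H\le e^{z_t}/H$ by $a_t$, use $a_te^{z_t}\le1$, and sum over $I$:

$$
\sum_{t\in I}a_tz_t\le A\log H-A+\frac nH\le A\log H .
$$

Set $h=\log H+\kappa/2$, $\mu=h+B/D$ and $\lambda=h+\mu$. By Eq. (5), the epoch lowers $\Phi$ by at least $A\mu\ge n\mu/H$. Also $\Phi_0\le(B+D\lambda)^2/(2\eta)=2D^2\mu^2/\eta$. Therefore, if the first $m$ epochs all start with loss at least $\varepsilon$, then

$$
mn\le\frac{2D^2\mu H}{\eta}=\frac H\eta\Big(D^2(\kappa+2\log H)+2BD\Big).
$$

For the largest such $m\ge0$ we have $L(W_{mn})<\varepsilon$. $\blacksquare$

## C Proof of Theorem 5.1

Let $\delta_j=(w^{(j)}-u^{(j)})\cdot x$. The mean of these numbers is $\bar\delta=(\bar w-\bar u)\cdot x$, and

$$
|\delta_j-\bar\delta|\le2r\|x\|\le|\bar\delta|.
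$$

If $\bar\delta=0$, every $\delta_j$ vanishes. Otherwise each $\delta_j$ is zero or has the sign of $\bar\delta$, and they are not all zero. Since $\sigma$ is strictly increasing, the $j$-th summand in Eq. (1) has the sign of $\delta_j$. In both cases $N_W(x)$ has the sign of $\bar\delta$. $\blacksquare$
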